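# The price of tuning local smoothers, with applications to image restoration

Claude

*Autonomous unpublished manuscript*

**Summary:** An image of $n$ pixels with bounded gray levels is observed once, in Gaussian white noise of known variance. We are given $M$ restoration procedures. Each computes a pixel from a window of at most $N$ observations and is otherwise arbitrary. We study the minimax excess risk over the best of them. For summed squared error and cubic windows on a lattice it is $\min(\sqrt N\log M,n)$ up to a factor $\log^4n$, and an explicit resampling scheme attains the upper bound. For the loss $|t|^p$ with $p\ge1$ not an even integer, including absolute error, it is of exact order $n(\log\log n/\log n)^p$ for every window size, provided $\log M\le n^{1/4}$. For even $p\ge4$ and $N\log M=n^{o(1)}$ it is $n^{(p-2)/(2p-2)+o(1)}$. As an application we obtain an oracle inequality with leading constant one for the parameters of adaptive weights smoothing.

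**Keywords:** adaptive weights smoothing; aggregation; bootstrap; oracle inequality; parameter choice.

## 1 Introduction

Many image restoration methods are local, iterative and discontinuous in the data. Their quality depends on a few parameters, and their risk cannot be calculated. The adaptive weights smoothing (AWS) of Polzehl and Spokoiny (2000) is a typical example. In their Section 3.4 these authors propose to tune it by resampling from a pilot estimate and minimizing a summed loss, such as $t^2$ or $|t|$. They use $|t|$ in both applications. They expect a single bootstrap sample to suffice, because the criterion is a sum over many pixels. No guarantee is given. Later work calibrates the threshold on constant images instead, see Polzehl and Spokoiny (2006) and Becker and Mathé (2013).

The proposal raises two questions. Is locality alone enough to tune a procedure from one noisy image? And does the choice of loss matter?

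The known guarantees for Gaussian noise rest on other structure. For projections and affine estimators the excess squared risk is of order $\log M$, under conditions on the matrices; see Leung and Barron (2006), Dalalyan and Salmon (2012), Bellec (2018) and, for recent developments, Peng (2026). Bellec asks whether dependence between the candidates and the data raises the price, and shows that it does not in the affine case. The risk estimate of Stein (1981) and its Monte Carlo version (Ramani et al., 2008) require weak differentiability, and the oracle inequalities of Bellec and Zhang (2021) assume a Lipschitz condition. Splitting the data into two noisier copies, as in Nemirovski (2000) or the coupled bootstrap of Oliveira et al. (2021), applies to any procedure but assesses it at an inflated noise level. For finite alphabets, Weissman et al. (2005) compete with all sliding window rules whose window grows slowly enough.

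We answer both questions for power losses. Under squared error, locality suffices. Up to logarithms, the excess risk *summed over the whole image* depends on the window and not on the size of the image. For square windows in the plane it is proportional to the window radius. No other power has this property: for each $p\ne2$ the price grows at least like a power of $n$, even with one-pixel windows. Under absolute error the excess risk per pixel tends to zero only at the rate $\log\log n/\log n$.

Section 2 describes the procedure. Section 3 states the results and Section 4 applies them to AWS. Proofs are in the appendix.

### 1.1 Model

We observe
$$Y_i=f_i+\varepsilon_i,\qquad i\in\mathcal X,\quad |\mathcal X|=n\ge3,\quad f\in[-b,b]^n,$$
with independent standard normal errors. Thus gray levels are measured in units of the known noise level, and $b>0$ is known.

Each pixel has a window $W_i\ni i$ of at most $N$ pixels. A *candidate* is a measurable map $F:\mathbb R^n\to[-b,b]^n$ whose $i$-th coordinate depends only on $Y_{W_i}$. The restriction on the range is harmless, since clipping reduces the loss. For $p\ge1$ and $M\ge2$ define the risk and the *price of tuning* by
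$$R_p(f,F)=\mathbf E\sum_i|F_i(Y)-f_i|^p,\qquad
\Delta_p=\sup_{F_1,\dots,F_M}\ \inf_{\hat f}\ \sup_f\Big\{R_p(f,\hat f)-\min_mR_p(f,F_m)\Big\}.$$
The infimum is over all estimators, local or not. By convexity, allowing randomization does not change it.

In the *lattice case*, $\mathcal X=\{1,\dots,\nu\}^d$, $W_i=\{j:|j-i|_\infty\le r\}$ with an integer $0\le r<\nu$, and $N=(2r+1)^d$.

The letters $c,C$ denote positive constants depending only on $b$, $p$ and, in the lattice case, $d$. We write $|\cdot|$ for the Euclidean norm and $\varphi$ for the standard normal density in any dimension.

## 2 Tuning by sequential resampling

### 2.1 Preliminaries

We first give the idea informally. Adding noise of variance $t$ to the image frees an independent validation copy with variance about $1/t$. Aggregation on that copy costs $(\log M)/t$, while the added noise can cost $nt$. Balancing the two leaves a power of $n$.

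We therefore apply the candidates to the original data and use added noise only to find weights. On a block of $s$ pixels, noise variances that differ by less than $s^{-1/2}$ are hard to distinguish. We add a path of noise of about that size and remove it in small steps, updating exponential weights at each step.

Doing this afresh on every block could cost $\sqrt s$ per block. To pay only once, we carry the weights from block to block. The excess risk on a block turns out to be bounded in terms of the mean log-weight at a noise level slightly *below* the true one. That level cannot be simulated, so we reach it by extrapolation from higher levels. The main work is to show that the negative extrapolation coefficients do not spoil the normalization of the weights.

Several ingredients are borrowed. Sequential exponential weights are treated in Catoni (2004). Mixing with a fixed weight vector is the fixed share rule of Herbster and Warmuth (1998). Extrapolation in the noise level is the SIMEX idea of Cook and Stefanski (1994).

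### 2.2 Parameters of the procedure

A *layer of size $s\le n$* consists of disjoint blocks $B_1,\dots,B_K$ of at most $s$ pixels, with cores $I_k\subset B_k$. The window of each pixel in $I_k$ must avoid every block of the layer other than $B_k$. A *cover* is a collection of layers whose cores together partition $\mathcal X$. Its cost $S$ is the sum of $\sqrt s$ over its layers.

Fix a cover and positive prior weights $\mu_1,\dots,\mu_M$ with sum one. For a layer of size $s$ put
$$J=\lceil3\log n\rceil,\qquad \omega=2\sqrt{sJ}+2J,\qquad \tau=\frac1{4\omega},\qquad \rho=\frac1{4(1+b^2)\sqrt s},$$
$$\delta=\frac{\rho\tau}{J^2},\qquad \eta=\frac\delta4,\qquad a=(1-\rho)^{-2},\qquad \beta=\log\frac1\rho,\qquad \gamma=\frac1{108\beta}.$$
For a function $U$ of one variable write
$$\mathcal LU=\frac{aU(-\delta)-U(0)}{a-1}.$$
Let $l_0,\dots,l_J$ be the Lagrange polynomials for the nodes $t_j=\frac\tau2\{1-\cos(j\pi/J)\}$, and set $w_j=\mathcal Ll_j$.

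### 2.3 The procedure

Consider a block $B$ with core $I$. For $y\in\mathbb R^B$, let $\Phi_m(y)$ be the output of $F_m$ on $I$ when $Y_B$ is replaced by $y$.

**Sweep.** The input is $y$ and a probability vector $\pi=(\pi_m)$. Draw $H$ with $\mathbf P(H=h)=\rho(1-\rho)^h$, $h\ge0$. Put $y_0=y$ and $y_h=y_{h-1}+\sqrt\delta\,\xi_h$, with independent standard normal vectors $\xi_h$. Start from $q=\pi$. For $h=H,\dots,1$ compute the probability vector
$$q_m^+\propto q_m\exp\{-\eta|\Phi_m(y_h)-T_h|^2\},\qquad T_h=(y_h-\xi_h/\sqrt\delta)_I,$$
and replace $q$ by $(1-\rho)q^++\rho\pi$. Call the final vector $Q(y)$. Every sweep uses fresh randomness.

Each layer is processed as follows.

**Initialization:** Set $\pi=\mu$ and take the first block.

**Estimation:** On the core of the current block set $\hat f_I=\sum_mQ_m(Y_B)\Phi_m(Y_B)$.

**Adaptation:** With fresh standard normal vectors $\zeta_j$, compute
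$$z_m=\sum_{j=0}^Jw_j\log\frac{Q_m(Y_B+\sqrt{t_j}\,\zeta_j)}{\pi_m},\qquad
\tilde\pi_m=\frac{\pi_me^{\gamma z_m}}{\sum_l\pi_le^{\gamma z_l}}.$$
Replace $\pi$ by $(1-1/n)\tilde\pi+\mu/n$.

**Stopping:** Stop if no block is left. Otherwise return to the estimation step with the next block.

## 3 Properties and computational details

### 3.1 Squared error

**Theorem 3.1.** *For any candidates, any cover of cost $S$ and every $f\in[-b,b]^n$, the estimator of Section 2 satisfies*
$$R_2(f,\hat f)\le\min_m\Big\{R_2(f,F_m)+C\,S\log^4n\,\log\frac e{\mu_m}\Big\}.$$
*In the lattice case there is a cover with $S\le8^{d/2}\sqrt N$. For arbitrary windows there is one with $S\le eN\log n+1$.*

The leading constant is one, the candidates are judged at the true noise level, and they need not be continuous. On the lattice the remainder is optimal up to the logarithmic factor.

**Theorem 3.2.** *In the lattice case,*
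$$c\min\{\sqrt N\log M,\ n\}\le\Delta_2\le C\min\{\sqrt N\log M\,\log^4n,\ n\}.$$

Thus, for local procedures on a lattice, dependence on the data multiplies the classical price $\log M$ by about $\sqrt N$.

### 3.2 Other loss functions

**Theorem 3.3.** *Let $p\ge1$ not be an even integer and let $0<\alpha<1$. For all sufficiently large $n$, and all windows and $M\ge2$ with $\min(N,\sqrt n)\log M\le n^{1-\alpha}$,*
$$c\,n\Big(\frac{\log\log n}{\log n}\Big)^p\le\Delta_p\le C_\alpha\,n\Big(\frac{\log\log n}{\log n}\Big)^p .$$

The upper bound allows $W_i=\mathcal X$, that is, completely arbitrary procedures. The lower bound uses only two candidates, both acting pixel by pixel. For these two, the proof also shows that every estimator has, at some image, at least $1+c$ times the risk of the better candidate. Hence no bootstrap or other rule is asymptotically as good as the best candidate in absolute error, uniformly over images and local families.

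**Theorem 3.4.** *Let $p\ge4$ be an even integer. For all sufficiently large $n$, all windows and all $M\ge2$,*
$$c\,n^{\frac{p-2}{2p-2}}\le\Delta_p\le e^{C\sqrt{\log n}}\;n^{\frac{p-2}{2p-2}}\,(N\log M)^{\frac p{2p-2}}.$$

Even powers also play a special role in the estimation of $L_p$ norms, see Lepski et al. (1999). The rate $\log\log n/\log n$ arises for the $L_1$ norm in Cai and Low (2011). Our lower bound in Theorem 3.3 adapts their moment matching. Bounding a one-pixel regret by a distance between mixtures, as we do for the upper bounds, follows Jiang and Zhang (2009).

### 3.3 Computational issues

The procedure only calls the candidates as subroutines. A block needs $J+2$ sweeps of mean length less than $1/\rho$. In the lattice case each candidate is therefore evaluated on average $O(\sqrt N\log n)$ times per block. The constants were chosen for the proof, and we have not studied practical performance. The upper bounds in Theorems 3.3 and 3.4 come from a minimax argument and do not supply efficient algorithms.

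## 4 An application to adaptive weights smoothing

Run AWS on the lattice with known variance for a fixed number $k^*$ of iterations, with radii $d_0,\dots,d_{k^*}$ measured in pixels. By induction on $k$, the $k$-th estimate at a pixel and its variance estimate depend only on data within distance $d_0+\dots+d_k$. This holds for every kernel and all thresholds, with or without the control step. Theorem 3.1 gives the following.

**Corollary 4.1.** *Take $M\ge2$ such parameter settings, each with $\sum_kd_k\le r$, and apply the procedure to their clipped outputs with $\mu_m=1/M$. For every $f\in[-b,b]^n$,*
$$R_2(f,\hat f)\le\min_mR_2(f,\mathrm{AWS}_m)+C(2r+1)^{d/2}\log^4n\,\log M .$$

To see the scale, let $d=2$, let $M$ be polynomial in $n$, and let $r\le n^{1/2-\epsilon}$ for some $\epsilon>0$. The remainder is then $o(\sqrt n)$. This is less than the cost of displacing, by one pixel, a single edge of fixed contrast that crosses the picture. A remainder of order $\sqrt n$ would not give this conclusion.

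## 5 Conclusions

Under known Gaussian noise, a local procedure can be tuned for squared error at a total cost that depends on the image size only through logarithms. Among power losses, only squared error allows this.

The results have limits. Our estimator combines the candidates with weights that vary between blocks, so it does not return a single parameter value. The lower bounds concern worst-case families and not AWS itself. We have not determined the exact logarithmic factor in Theorem 3.2, the dependence on $N$ and $M$ in Theorem 3.4, or whether $\sqrt N$ remains attainable for arbitrary windows.

## Appendix: Proofs

We begin with two lemmas for a layer of size $s$. Note that $\rho\le1/4$, $\beta\ge1$, $\delta\le\tau\le1/(8\sqrt s)$ and $32\eta b^2s\le1$.

**Lemma A.1.** *Let $\theta,\Phi_1,\dots,\Phi_M\in[-b,b]^I$ with $|I|\le s$. Let $q$ be a positive probability vector and $\bar\Phi=\sum_lq_l\Phi_l$. Let $T\sim\mathcal N(\theta,v\,\mathrm{Id})$ with $v\le1/\delta$, and $q_m^+\propto q_me^{-\eta|\Phi_m-T|^2}$. Then*
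$$\mathbf E\log(q_m^+/q_m)\ge\eta\big(|\bar\Phi-\theta|^2-|\Phi_m-\theta|^2\big).$$

*Proof.* Put $D_l=\Phi_l-\bar\Phi$. The left side minus the right side equals $-\mathbf E\log Z$, where
$$Z=\sum_lq_l\exp\{-\eta|D_l|^2-2\eta D_l\cdot(\bar\Phi-T)\}.$$
Let $x_l=2\eta D_l\cdot(\bar\Phi-\theta)$. Then $|x_l|\le1/2$ and $x_l^2\le16\eta^2b^2s|D_l|^2\le\eta|D_l|^2/2$. Since $2\eta^2v\le\eta/2$,
$$\mathbf EZ\le\sum_lq_le^{-x_l-\eta|D_l|^2/2}\le\sum_lq_le^{-x_l-x_l^2}\le\sum_lq_l(1-x_l)=1.$$
Jensen's inequality completes the proof. □

**Lemma A.2.** *Let $u:\mathbb R^{s'}\to[-1,1]$ be measurable, $s'\le s$, and $U(t)=\mathbf Eu(\theta+\sqrt{1+t}\,\xi)$ with $\xi$ standard normal. Then*
$$\sum_j|w_j|\le3,\qquad\Big|\sum_jw_jU(t_j)-\mathcal LU\Big|\le4e^{-J}.\tag{1}$$
*If $u\ge0$, then also*
$$U(t)\le2U(0)+e^{-J}\quad(0\le t\le\tau),\qquad \mathcal LU\ge\tfrac12U(0)-e^{-J}/\rho.\tag{2}$$

*Proof.* The number $l_j(-\delta)$ has sign $(-1)^j$. Also $l_0(-\delta)\ge1$ and $l_j(0)=\mathbf 1(j=0)$. So $w_j$ has sign $(-1)^j$. Let $P_0(t)$ be the Chebyshev polynomial of degree $J$ evaluated at $1-2t/\tau$. Then $P_0(t_j)=(-1)^j$ and
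$$P_0(-\delta)\le\cosh\big(2J\sqrt{\delta/\tau}\big)\le e^{2\rho}\le a.$$
Hence $\sum_j|w_j|=\mathcal LP_0\le a+1\le3$.

Written as an integral against the normal density, $U$ is holomorphic in $|t|<1$. For $|t|\le1/(2\sqrt s)$,
$$|U(t)|\le\Big(\frac{|1+t|}{\operatorname{Re}(1+t)}\Big)^{s'/2}\le(1+1/s)^{s/4}\le2.$$
By Cauchy's estimates, its Taylor polynomial $P$ of degree $J$ at zero satisfies $|U(t)-P(t)|\le4^{-J}|t|/\tau$ for $|t|\le\tau$. Since $a/(a-1)\le1/\rho$, we get $|\mathcal L(U-P)|\le4^{-J}$. Now $\sum_jw_jP(t_j)=\mathcal LP$ gives (1).

For (2), let $\Lambda_t$ be the density of $\mathcal N(\theta,(1+t)\mathrm{Id})$ with respect to $\mathcal N(\theta,\mathrm{Id})$. By Lemma 1 of Laurent and Massart (2000), the event $|\xi|^2\le s'+\omega$ has probability at least $1-e^{-J}$. On this event, for $0\le t\le\tau$,
$$\log\Lambda_t(\theta+\sqrt{1+t}\,\xi)\le t\omega/2+st^2/4\le\log2.$$
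This proves the first inequality in (2). On the same event,
$$\log\Lambda_{-\delta}(\theta+\xi)\ge-\delta\omega-s\delta^2\ge-2\delta\omega .$$
Thus $U(0)-U(-\delta)\le2\delta\omega U(0)+e^{-J}$. The second inequality follows from
$$\mathcal LU=U(0)-\frac a{a-1}\{U(0)-U(-\delta)\}$$
and $2\delta\omega/\rho=1/(2J^2)$. □

**Proof of Theorem 3.1.** Fix a layer and a block $B$ with core $I$. Condition on the data outside all blocks of the layer, on the data in earlier blocks, and on the randomness used there. Then $\pi$ and the maps $\Phi_m$ are fixed, and $Y_B\sim\mathcal N(f_B,\mathrm{Id})$. Put
$$r_m=\mathbf E|\hat f_I-f_I|^2-\mathbf E|\Phi_m(Y_B)-f_I|^2,$$
$$g_m(y)=\log\{Q_m(y)/\pi_m\},\qquad G_m(t)=\mathbf Eg_m(f_B+\sqrt{1+t}\,\xi).$$
Expectations include the randomness of the sweep. Since $Q\ge\rho\pi$ and $\pi\ge\mu/n$,
$$-\beta\le g_m\le\log(n/\mu_m).$$

*Step 1: the excess risk on one block.* Imagine a sweep started at $y_0\sim\mathcal N(f_B,(1-\delta)\mathrm{Id})$. If $H=0$, then $g_m=0$. Suppose $H\ge1$. Then $y_1$ has the law of $Y_B$. The vector $T_1$ is normal with mean $f_I$ and coordinate variance $1/\delta-1$. It is uncorrelated with $y_1$, hence independent of it.

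The geometric law has no memory. So the weights just before the last update are those of a sweep started at $y_1$, and together with $y_1$ they are independent of $T_1$. By concavity of the logarithm, the last update gives $g_m\ge(1-\rho)\log(q_m^+/\pi_m)$. Lemma A.1 therefore yields
$$G_m(-\delta)\ge(1-\rho)^2\{G_m(0)+\eta r_m\}.$$
In other words, $\mathcal LG_m\ge\eta r_m/(a-1)$. By (1),
$$\mathbf Ez_m=\sum_jw_jG_m(t_j)\ge\frac{\eta r_m}{a-1}-\frac C{n^2}\log\frac e{\mu_m}.\tag{3}$$

*Step 2: the normalization.* Let $\Psi(x)=e^x-1-x$. Since $\sum_m\pi_me^{g_m}=1$,
$$\kappa(y):=-\sum_m\pi_mg_m(y)=\sum_m\pi_m\Psi(g_m(y))\in[0,\beta].$$
Put $V(t)=\mathbf E\kappa(f_B+\sqrt{1+t}\,\xi)$. By (1) and (2),
$$\mathbf E\sum_m\pi_mz_m=-\sum_jw_jV(t_j)\le-\tfrac12V(0)+C\beta n^{-2}.\tag{4}$$

We claim that
$$\Psi(\lambda x)\le3\beta\lambda^2\Psi(x)\qquad\text{for }x\ge-\beta,\ |\lambda|\le1/\beta .$$
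For $x\ge0$ this follows from the power series. For $x<0$ use $\Psi(\lambda x)\le\lambda^2x^2$ and $\Psi(x)\ge x^2/(2+|x|)$.

Apply convexity of $\Psi$ with the weights $|w_j|/3$, whose sum is at most one, recalling that $\Psi(0)=0$. Then use the claim with $\lambda=\pm3\gamma$, and finally (2). This gives
$$\mathbf E\sum_m\pi_m\Psi(\gamma z_m)\le27\beta\gamma^2\max_jV(t_j)\le\tfrac\gamma2V(0)+Cn^{-2}.$$
Adding $\gamma$ times (4), the terms in $V(0)$ cancel and we obtain
$$\mathbf E\sum_m\pi_me^{\gamma z_m}\le1+Cn^{-2}.\tag{5}$$

*Step 3: summation.* By (3), (5) and Jensen's inequality, the updated weights $\pi'\ge(1-1/n)\tilde\pi$ satisfy
$$\mathbf E\log\pi_m'-\log\pi_m\ge\frac{\gamma\eta}{a-1}\,r_m-\frac Cn\log\frac e{\mu_m}.$$
Take unconditional expectations and sum over the at most $n$ blocks of the layer. The left side telescopes to at most $\log(1/\mu_m)$. Since $a-1\le4\rho$, the excess risk on the cores of the layer is at most
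$$C\,\frac{a-1}{\gamma\eta}\log\frac e{\mu_m}\le C\beta J^2\omega\log\frac e{\mu_m}\le C\sqrt s\,\log^4n\,\log\frac e{\mu_m}.$$
Summing over the layers proves the oracle inequality.

*Step 4: covers.* On the lattice, take as cores the cubes of a grid of side $2r+1$. Take as blocks these cubes enlarged by $r$ on every side. Intersect all of them with $\mathcal X$. Cubes whose grid coordinates agree modulo 2 have disjoint blocks. This gives at most $2^d$ layers of size at most $(4r+1)^d\le2^dN$.

For arbitrary windows, mark each pixel independently with probability $1/N$. Call $i$ isolated if it is the only marked pixel in $W_i$. This has probability at least $1/(eN)$. The isolated pixels form a layer of size one. After $\lfloor eN\log n\rfloor+1$ independent rounds, the expected number of pixels never isolated is less than one. Choose an outcome with no such pixel and delete repetitions. □

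The remaining proofs use joint laws of an image $f\in[-b,b]^s$ and a label $m\in\{1,\dots,M\}$, independent of the noise. Put $h=-\log\mathbf P(m\mid Y)$. Differentiation in $Y$ gives $\nabla h=\mathbf E(f|Y)-\mathbf E(f|Y,m)$. This vector is bounded and has conditional mean zero given $Y$. Gaussian integration by parts gives
$$\mathbf E\big[h\,(|\varepsilon|^2-s)\big]=\mathbf E[\nabla h\cdot\varepsilon]=\mathbf E\big[\nabla h\cdot\{Y-\mathbf E(f|Y,m)\}\big]=\mathbf E|\nabla h|^2.\tag{6}$$
The last quantity is the decrease in the squared Bayes risk when $m$ is revealed. Identity (6) is a form of the relation between information and mean squared error of Guo et al. (2005).

**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.1 and $\Delta_2\le4b^2n$.

For the lower bound, let $\Gamma(s,M)$ be the supremum of (6) over joint laws. Revealing the two components of a label one after the other shows that
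$$\Gamma(s,M_1M_2)\le\Gamma(s,M_1)+\Gamma(s,M_2).\tag{7}$$
We first prove that $\Gamma(s,2^k)\ge cs$ for $k=\lceil\sqrt s\rceil$. Since $\Gamma(s,2)>0$ for each $s$, it suffices to treat large $s$. We use random codes near capacity, in the regime studied by Polyanskiy et al. (2010).

Let $\varphi_*$ be the density of $Y$ when $f$ is uniform on $\{\pm b\}^s$. Then $\iota=\log\{\varphi(\varepsilon)/\varphi_*(Y)\}$ is a sum of $s$ independent, identically distributed terms. Draw $2^k$ lists, each of $K_0=\lceil e^{\mathbf E\iota}\rceil$ independent uniform words from $\{\pm b\}^s$. Choose $m$ uniformly, and choose $f$ uniformly from list $m$.

Given the lists, let $\varphi_1$ be the density of $Y$ given $m$, and $\varphi_2$ its marginal density. These are mixtures over $K_1=K_0$ and $K_2=2^kK_0$ words. Put $\iota_j=\log\{\varphi(\varepsilon)/\varphi_j(Y)\}$ for $j=1,2$. Averaging over the lists as well, we have
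$$\iota_j\le\log K_j,\qquad\mathbf Ee^{\iota_j-\iota}=1,\qquad\mathbf E(e^{-\iota_j}\mid f,\varepsilon)\le K_j^{-1}+e^{-\iota}.$$
By Markov's inequality, $\mathbf P(|\iota_j-\min(\iota,\log K_j)|>x)\le3e^{-x}$. Hence $h=k\log2+\iota_1-\iota_2$ differs from
$$k\log2-\min\{(\iota-\log K_0)_+,\ k\log2\}$$
by a variable bounded in $L_2$, uniformly in $s$.

The pair $s^{-1/2}(\iota-\log K_0,\ |\varepsilon|^2-s)$ converges in law to a centered normal pair $(Z_1,Z_2)$. Integration by parts in the one-pixel model with $f_1$ uniform on $\{\pm b\}$ gives
$$\operatorname{Cov}(Z_1,Z_2)=\mathbf E[\varepsilon_1\{\mathbf E(\varepsilon_1|Y_1)-\varepsilon_1\}]=-v,\qquad v=\mathbf E\operatorname{Var}(f_1|Y_1)>0.$$
By uniform integrability,
$$s^{-1}\mathbf E[h\,(|\varepsilon|^2-s)]\longrightarrow-\mathbf E\big[Z_2\min\{(Z_1)_+,\log2\}\big]=v\,\mathbf P(0<Z_1<\log2)>0.$$
By (6), some choice of lists shows that $\Gamma(s,2^k)\ge cs$. From (7) we then get $\Gamma(s,2^j)\ge cj\sqrt s$ for $1\le j\le k$.

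The lattice contains $K$ disjoint cubes of side $r+1$, each with $s=(r+1)^d\ge2^{-d}N$ pixels, such that $Ks\ge2^{-d}n$. Distribute $\min(\lfloor\log_2M\rfloor,Kk)$ label bits among them, at most $k$ to each. Give the cubes independent laws as above, and set $f=0$ on all remaining pixels.

The maps $F_m=\mathbf E(f|Y,m)$ are candidates, since on each cube they use only that cube's data. For any estimator, the prior mean of its excess risk is at least the sum of the quantities (6) over the cubes. This sum is at least $c\sqrt s\min(\log M,K\sqrt s)$. □

For a law $\Pi$ on $[-b,b]$ write
$$\varphi_\Pi=\varphi*\Pi,\qquad L_\Pi(u,y)=\int|u-\theta|^p\varphi(y-\theta)\,\Pi(d\theta).$$
Let $u_\Pi(y)\in[-b,b]$ be the smallest minimizer of $L_\Pi(\cdot,y)$ over $\mathbb R$, and put
$$\operatorname{Reg}(\Pi',\Pi)=\int\Big\{L_{\Pi'}(u_\Pi(y),y)-\min_uL_{\Pi'}(u,y)\Big\}dy.$$

**Reduction for the upper bounds.** Fix the candidates. The risk functions of all estimators with values in $[-b,b]^n$ are equicontinuous, so it suffices to treat finite sets of images. On a finite set, convexity and the separating hyperplane theorem show that the minimax excess risk equals the largest Bayes excess risk. So fix a finitely supported prior, and let $m=m(f)$ index a best candidate.

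For each $i$ take a set $A_i$ with $W_i\setminus\{i\}\subset A_i\subset\mathcal X\setminus\{i\}$. Let $\Pi_i$ and $\Pi_i'$ be the laws of $f_i$ given $Y_{A_i}$ and given $(Y_{A_i},m)$. The output of $F_m$ at $i$ is a function of $(Y_{A_i},Y_i,m)$. So the Bayes excess risk of the estimator $\hat f_i=u_{\Pi_i}(Y_i)$ is at most
$$\sum_i\mathbf E\operatorname{Reg}(\Pi_i',\Pi_i).\tag{8}$$

**Lemma A.3.** *(a) For some choice of the sets $A_i$, $\sum_i\mathbf E\,\mathrm{KL}(\varphi_{\Pi_i'},\varphi_{\Pi_i})\le N\log M$.*

*(b) For $A_i=\mathcal X\setminus\{i\}$, $\sum_i\mathbf E\|\varphi_{\Pi_i'}-\varphi_{\Pi_i}\|_1^2\le C\sqrt n\log M$.*

*Proof.* (a) The $i$-th term is the conditional mutual information of $m$ and $Y_i$ given $Y_{A_i}$. Choose $A_i$ to minimize it. Now order the pixels at random. By the chain rule, the informations of $m$ and $Y_i$ given the predecessors of $i$ sum to at most $\log M$. With probability at least $1/N$, the predecessors of $i$ include $W_i\setminus\{i\}$. Taking expectations proves (a).

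(b) Since $\Pi_i$ is supported in $[-b,b]$, the mass of $\varphi_{\Pi_i}$ beyond $y$, on the side away from zero, is at most $\varphi_{\Pi_i}(y)/\varphi(b)$. For $g=\varphi_{\Pi_i'}/\varphi_{\Pi_i}$, Fubini's theorem gives
$$\int|g-1|\varphi_{\Pi_i}\le2\int|g-g(0)|\varphi_{\Pi_i}\le C\int|g'|\varphi_{\Pi_i}=C\int|(\log g)'|\varphi_{\Pi_i'}.$$
Here $(\log g)'=-\partial_ih$, so the sum in (b) is at most $C\,\mathbf E|\nabla h|^2$. Also $\mathbf P(h>\log M+x)\le e^{-x}$, so $\mathbf Eh^2\le C\log^2M$. Apply the Cauchy–Schwarz inequality to (6) with $s=n$. □

**Reduction for the lower bounds.** Take two laws $\Pi_+$ and $\Pi_-$. Let the two candidates apply $u_{\Pi_+}$ or $u_{\Pi_-}$ to each pixel. Choose a sign at random and draw the $f_i$ independently from the corresponding law. Define
$$D(y)=\min_u(L_{\Pi_+}+L_{\Pi_-})(u,y)-\min_uL_{\Pi_+}(u,y)-\min_uL_{\Pi_-}(u,y)\ge0.$$
At pixel $i$, bound both possible densities of the other observations below by their minimum. This gives
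$$\Delta_p\ge\frac n2\int\min\big(\varphi_{\Pi_+}^{\otimes(n-1)},\varphi_{\Pi_-}^{\otimes(n-1)}\big)\ \int D(y)\,dy.\tag{9}$$

We also use the following consequence of the Hermite expansion of $\varphi(y-\theta)$. For a signed measure $\lambda$ on $[-b,b]$,
$$\|\varphi*\lambda\|_1^2\le\int\frac{(\varphi*\lambda)^2}\varphi=\sum_{j\ge0}\frac1{j!}\Big(\int\theta^jd\lambda\Big)^2.\tag{10}$$

**Proof of Theorem 3.3.** *Upper bound.* Let $v=\|\varphi_{\Pi'}-\varphi_\Pi\|_1$. On $[-1,1]$ the characteristic functions of $\Pi'$ and $\Pi$ differ by at most $e^{1/2}v$. For an integer $k\ge\max(2b,p)$ put $x=k\sin(\theta/k)$. Expanding powers of the sine into exponentials gives
$$\Big|\int x^j\,d(\Pi'-\Pi)\Big|\le e^{1/2}k^jv,\qquad0\le j\le k.$$

Regard $|u-\theta|^p\varphi(y-\theta)$, for $|\theta|\le b$, as a function of $x$. Its derivative of order $\lceil p\rceil-1$ is Hölder with exponent $p-\lceil p\rceil+1$. The corresponding Hölder norm is at most an integrable function $\Lambda(y)$, uniformly in $k$ and $|u|\le b$.

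By Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7), a polynomial in $x$ of degree $k$ approximates this function within $C\Lambda(y)k^{-p}$. The polynomial is bounded by $C\Lambda(y)$ on $[-b/2,b/2]$, so the absolute values of its coefficients sum to at most $C^k\Lambda(y)$. Hence
$$\operatorname{Reg}(\Pi',\Pi)\le2\int\sup_{|u|\le b}|L_{\Pi'}-L_\Pi|(u,y)\,dy\le Ck^{-p}+(Ck)^kv.$$
By Lemma A.3 and Pinsker's inequality, the sets $A_i$ can be chosen so that $\mathbf Ev$, averaged over the pixels, is at most $Cn^{-\alpha/2}$. Take $k=\lfloor\alpha\log n/(4\log\log n)\rfloor$. For large $n$ we have $(Ck)^k\le n^{\alpha/4}$, and (8) gives the result.

*Lower bound.* Since $p$ is not even, $\operatorname{sign}(x)|x|^{p-1}$ is not a polynomial. Its distributional Fourier transform is therefore not supported at the origin. So there is a Schwartz function $\chi$, with $\hat\chi$ vanishing near zero, such that
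$$\int\operatorname{sign}(x)|x|^{p-1}\chi(x)\,dx\ne0 .$$
Taking a real or imaginary part, then the odd part, and dilating, we may assume that $\chi$ is real and odd and that $\hat\chi=0$ on $[-1,1]$.

Let $\lambda_\pm$ be the laws with densities proportional to $\varphi+|\chi|\pm\chi$, and let $L_\pm(u)=\int|u-x|^p\,d\lambda_\pm(x)$. The function $L_++L_-$ is even and convex, so it is minimal at zero. On the other hand $L_+'(0)\ne0$. Therefore
$$D_0=\min(L_++L_-)-\min L_+-\min L_->0.$$

Let $\Pi_\pm$ be the image of $\lambda_\pm$ under $x\mapsto b\sin(x/k)$. For $j\le k$, the function $\sin^j(x/k)$ has all its frequencies in $[-1,1]$. So $\Pi_+$ and $\Pi_-$ share their first $k$ moments. With $k=\lceil C\log n/\log\log n\rceil$, (10) gives $\|\varphi_{\Pi_+}-\varphi_{\Pi_-}\|_1\le1/n$. The first integral in (9) is then at least $1/2$.

By dominated convergence, as $k\to\infty$,
$$(k/b)^pL_{\Pi_\pm}(bu/k,y)\longrightarrow\varphi(y)L_\pm(u)$$
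for all $u$ and $y$. These functions are convex in $u$ and their limits are coercive, so the minima converge too. Thus $(k/b)^pD(y)\to\varphi(y)D_0$. Fatou's lemma gives $\int D\ge ck^{-p}$ for large $k$, and (9) gives the lower bound.

Finally, the mean risk of the candidate matching the sign is at most that of the zero estimator, which is at most $Cnk^{-p}$. This justifies the remark after the theorem. □

**Proof of Theorem 3.4.** *Upper bound.* For $0\le l<p$ let
$$v_l(y)=\int\theta^l\varphi(y-\theta)\,d(\Pi'-\Pi)(\theta),\qquad E_l=\int v_l^2/\varphi .$$
Put $y_0=3\sqrt{\log n}$. Both mixture densities lie between $\varphi(y)e^{-b|y|-b^2/2}$ and $\varphi(y)e^{b|y|}$. The squared Hellinger distance is at most the Kullback–Leibler divergence. Splitting the integral at $|y|=y_0$ therefore gives
$$E_0\le4e^{by_0}\,\mathrm{KL}(\varphi_{\Pi'},\varphi_\Pi)+Cn^{-2}.$$
Splitting the series (10) at $j=\lceil\log n\rceil$ gives $E_l\le C(\log n)^lE_0+Cn^{-2}$.

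At $u=u_\Pi(y)$ the derivative $\partial_uL_\Pi$ vanishes. Since the loss is a polynomial, at this point $|\partial_uL_{\Pi'}|\le Cv$, where $v=\sum_{l<p}|v_l|$. The inequality $(t+z)^p\ge t^p+pt^{p-1}z+cz^p$ now bounds the integrand of $\operatorname{Reg}$ by
$$\sup_{z\ge0}\{Cvz-c\,\varphi_{\Pi'}z^p\}\le C\varphi_{\Pi'}\,(v/\varphi_{\Pi'})^{p/(p-1)}.$$
The region $|y|>y_0$ contributes at most $Cn^{-2}$ to $\operatorname{Reg}$, because the loss is bounded. On $|y|\le y_0$ use Hölder's inequality and the bounds on $E_l$. We obtain
$$\operatorname{Reg}(\Pi',\Pi)\le e^{C\sqrt{\log n}}\big\{\mathrm{KL}(\varphi_{\Pi'},\varphi_\Pi)+n^{-2}\big\}^{p/(2p-2)}.$$
The exponent is less than one, so (8), Lemma A.3(a) and Jensen's inequality give the claim.

*Lower bound.* Let $\Pi_-$ be the point mass at $0$. Let $\Pi_+$ put mass $\epsilon=n^{-1/2}$ at $b$ and the rest at $0$. Then $\mathrm{KL}(\varphi_{\Pi_+},\varphi_{\Pi_-})\le\epsilon^2e^{b^2}$. For any two densities, the integral of their minimum is at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). So the first integral in (9) is at least $c$.

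For $A,A'>0$,
$$\min_u\{A|u|^p+A'|b-u|^p\}=b^pA'\big\{1+(A'/A)^{1/(p-1)}\big\}^{-(p-1)}.$$
Take $A'=\epsilon\varphi(y-b)$. Then $D(y)$ is the value of this expression at $A=(2-\epsilon)\varphi(y)$ minus its value at $A=(1-\epsilon)\varphi(y)$. Expanding for small $\epsilon$ gives $D(y)\ge c\,\epsilon^{p/(p-1)}$ on $0\le y\le1$. Insert this in (9). □
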